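# Distribution-Free Testing for Read-Once Formulas over Every Basis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Monomials over $n$ variables can be tested under an arbitrary unknown distribution with far fewer queries than are needed to learn them (Dolev and Ron, *Theory of Computing, 2011*). The tight bound for a small constant distance parameter $\varepsilon$ is $\widetilde\Theta(n^{1/3})$ (Chen and Xie, *SODA 2016*). Monotone monomials are the read-once formulas over the gate AND. We determine which other sets of gates allow a tester with polynomially sublinear query complexity.

Let $B$ be any set of Boolean gates, finite or infinite, and allow constants as inputs. Suppose that for every fixed $\varepsilon$ the read-once formulas over $B$ have a distribution-free tester making $n^{1-\Omega(1)}$ queries. We prove that, apart from constants, these formulas then compute only affine functions, only monotone monomials, only monotone clauses, or all Boolean functions. For finite $B$ and small constant $\varepsilon$, the query complexity is always $O(1)$, $\widetilde\Theta(n^{1/3})$ or $\widetilde\Theta(n)$.

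We also find the depth at which the advantage over learning disappears. For small constant $\varepsilon$, testing monotone read-once DNF takes $\widetilde\Theta(\sqrt n)$ queries. Allowing either negated variables or a third layer of gates raises the complexity to $\widetilde\Theta(n)$.

**Key words and phrases:** property testing, distribution-free testing, Boolean functions, read-once formulas

## 1 Introduction

A distribution-free tester for a class $\mathcal F$ may query an unknown function $f:\{0,1\}^n\to\{0,1\}$ and may draw points from an unknown distribution $D$. It must distinguish the case $f\in\mathcal F$ from the case that every member of $\mathcal F$ disagrees with $f$ on a set of $D$-weight more than $\varepsilon$. Goldreich, Goldwasser and Ron [13] introduced this model and showed that a proper learner yields a tester. The basic question is when one can do substantially better.

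Two reasons for doing better are relevant here. The first is self-correction, which gives testers for linear functions whose complexity does not depend on $n$ [14]. The second was found by Dolev and Ron [10]. Monomials require polynomially many queries [12], and learning them requires $\Omega(n)$ [21], yet they can be tested with $O(\sqrt n\log n/\varepsilon)$ queries. The tester uses binary search to blame each negative example on one variable, and then waits for a positive example that contradicts the blame. Chen and Xie [9] showed that the optimal exponent is $1/3$. Chen, Fei and Patel [5] obtained a sublinear tester for decision lists.

Parities, monomials and decision lists are all computed by *read-once* formulas, in which each variable appears at most once. Membership queries are very effective for learning such formulas [1]. Moreover, each variable has a single role, so one might expect contradictory roles to surface after a sublinear number of samples. This suggests that the Dolev–Ron tester should extend to read-once formulas in general. We show that it extends to monotone formulas of depth two, and that it fails as soon as negations or a further layer are added.

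**Our results** Let $Q_\varepsilon(\mathcal F,n)$ be the distribution-free query complexity of $\mathcal F$, counting both samples and queries. Let $\mathrm{RO}(B)$ be the class of functions computed by read-once formulas with gates from $B$, with constants allowed at the leaves. All our lower bounds hold for adaptive testers with two-sided error.

**Theorem 1.1.** *Let $B$ be any set of Boolean functions and let $\mathcal F=\mathrm{RO}(B)$. Exactly one of the following holds.*

1. *$\mathcal F$ contains only affine functions, or it contains all functions. Then $Q_\varepsilon(\mathcal F,n)=O(1/\varepsilon)$.*
2. *$\mathcal F$ is $\mathrm{RO}(\wedge)$ or $\mathrm{RO}(\vee)$. Then $Q_\varepsilon(\mathcal F,n)=\widetilde\Theta(n^{1/3})$ for every sufficiently small constant $\varepsilon$.*
3. *$\mathcal F$ contains $\wedge$ and $\vee$ but not all functions. Then there is an $\varepsilon>0$, depending on $\mathcal F$, such that $Q_\varepsilon(\mathcal F,n)$ is not $O(n^{1-\gamma})$ for any $\gamma>0$. If $B$ is finite, then for every constant $\varepsilon\le1/8$ the complexity is $\Omega(n/\log^4n)$ and $O(n\log n)$.*

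The bounds in the first two items follow from earlier work, and the third item is new. Among finite bases, then, parities, monomials and clauses are the only sources of a polynomial advantage of testing over learning.

The lower bound for finite bases needs only very shallow formulas, and it applies to every class of moderate size that contains them.

**Theorem 1.2.** *Let $\mathcal F$ be any class with $\log|\mathcal F_n|\le n^{O(1)}$. Suppose that $\mathcal F$ contains all read-once DNF formulas, or that it contains all monotone read-once AND–OR–AND formulas. Then $Q_{1/8}(\mathcal F,n)=\Omega(n/\log^4n)$.*

Between monomials and these two classes lies the class $\mathcal{MRD}$ of monotone read-once DNF formulas, with no bound on the number or width of the terms.

**Theorem 1.3.** *The class $\mathcal{MRD}$ has a one-sided error distribution-free tester with query complexity $O(\sqrt n\log^3n/\varepsilon^2)$. Moreover, $Q_{1/7}(\mathcal{MRD},n)=\Omega(\sqrt n)$.*

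Thus monotone read-once formulas of the forms AND, OR–AND and AND–OR–AND have exponents $1/3$, $1/2$ and $1$. Negations do not affect the exponent for monomials, but they double it at depth two.

**Monomials vs. deeper formulas** The monomial tester learns about a sample by querying points that are far from it. A deeper formula can make such queries useless. Suppose that $D$ is supported on a repetition code, and that the formula compares secret pairs of coordinates and outputs a default value if it sees an inconsistency. The read-once condition forces these pairs to form a matching, so many strings far from the code pass all comparisons. However, an algorithm with $q$ queries cannot find a passing string at distance much more than $q$ from the code. Near the code, the unused coordinates serve as many fresh copies of a few variables, so the read-once condition no longer restricts the formula.

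**Ideas and techniques** The construction just described reduces testing ordinary formulas of size about $n$ to testing read-once formulas. Combined with a lower bound for estimating support size, it gives Theorem 1.2.

For infinite bases this does not suffice, since a large class may contain a function close to every hard instance. We turn this possibility into a second lower bound. If $\mathcal F$ has a fast tester, then *every* function of $\ell$ bits has a formula with $\mathrm{poly}(\ell)$ leaves and gates from $\mathcal F$. Such formulas can protect each sample by its own consistency checks, and behind these checks we hide a restriction that does not belong to $\mathcal F$.

The tester of Theorem 1.3 cannot afford to learn $\sqrt n$ terms, since terms may be wide. Instead it names the term of each positive sample using $O(\log n)$ queries. It then intersects all named terms with one shared random set of about $\sqrt n$ variables. Disjointness of the terms keeps the total cost small.

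**Other related work** Replacing repeated variables by copies is a standard reduction in learning without queries [15]. Angluin and Kharitonov [2] neutralize queries using cryptographic signatures, and also using consistency checks that read each variable several times. Our checks are read-once and use no computational assumption.

Our moment-matching argument follows the lower bounds for support size in [18, 22, 24]. These were brought into distribution-free testing by Blais, Ferreira Pinto and Harms [3]. The closest earlier lower bound is that of Chen and Patel [8], who showed that halfspaces require $\widetilde\Omega(n)$ queries. See [6] for the tight sample-based bound for halfspaces, and [7] for a recent summary of known bounds.

Our tester uses the representative indices and the birthday argument of [10] (see also [5, Lemma 2.1]). It also uses points satisfying a single term, as in [16], and the idea from [9] of planting an index in a random set. The decoy variables in Subsection 3.4 come from [12].

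Testing whether an assignment satisfies a known read-once formula [11] and recognizing arithmetic read-once formulas [19] are different problems. For read-once DNF and read-once De Morgan formulas, we know of no earlier distribution-free bound other than the upper bound obtained from learning.

**Organization** Section 2 contains definitions. Theorems 1.3, 1.2 and 1.1 are proved in Sections 3, 4 and 5, respectively. The last two sections do not depend on Section 3.

**Further research** For an arbitrary infinite basis, our lower bound holds for infinitely many $n$, and $\varepsilon$ may depend on the basis. We do not know whether either restriction can be removed. The logarithmic factors and the optimal dependence on $\varepsilon$ in Theorem 1.3 also remain open.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are to base two. A class $\mathcal F$ consists of a set $\mathcal F_n$ of functions on $\{0,1\}^n$ for each $n$.

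**Definition 2.1** (Read-once formulas)**.** A *read-once formula over $B$* is a rooted tree whose internal nodes are labeled by functions from $B$ and whose leaves are labeled by constants or by distinct variables. A *read-once DNF* is a disjunction of conjunctions of literals in which each variable occurs at most once. It is *monotone* if no variable is negated. All these classes include the two constant functions.

The class $\mathrm{RO}(B)$ is closed under renaming variables, fixing variables to constants, and composing functions on disjoint sets of variables.

**Definition 2.2** (Distribution-free testing)**.** Let $\mathrm{dist}_D(f,\mathcal F)=\min_{g\in\mathcal F_n}\Pr_{x\sim D}[f(x)\ne g(x)]$. A tester receives $n$ and $\varepsilon$, queries $f$, and draws independent points from $D$. For every $f$ and $D$, it must accept with probability at least $2/3$ if $f\in\mathcal F_n$, and reject with probability at least $2/3$ if $\mathrm{dist}_D(f,\mathcal F)>\varepsilon$. It has *one-sided error* if it never rejects a member of $\mathcal F_n$. We let $Q_\varepsilon(\mathcal F,n)$ be the least worst-case number of samples plus queries used by a tester.

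In the lower bounds, a *$q$-query algorithm* receives $q$ unlabeled samples and then makes at most $q$ queries. Once its coins and samples are fixed, it is a decision tree with fewer than $2^q$ query nodes.

We use the splitting property of the Poisson distribution: in a Poisson number of independent trials, the counts of the different outcomes are independent Poisson variables. We also use the inequality $1-e^{-t}\ge\frac12\min(1,t)$ for $t\ge0$.

## 3 Distribution-free testing of monotone read-once DNF

In this section we identify a point with its set of 1-coordinates. A point $x$ is *positive* if $f(x)=1$ and *negative* otherwise. If $\emptyset$ is positive, the tester draws $O(1/\varepsilon)$ points and accepts exactly when all of them are positive. From now on assume $f(\emptyset)=0$.

### 3.1 Names, handles and the search procedure

**Definition 3.1** (Names and handles)**.** For a positive point $y$, a deterministic binary search finds an index $a$ with $f(y\cap[a-1])=0$ and $f(y\cap[a])=1$. We call $a$ the *name* of $y$ and $y\cap[a]$ its *handle*. Let $Y_a$ be the set of positive points with name $a$, and let $\mu_a=D(Y_a)$ be the *weight* of the name.

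We consider only names of positive weight. The tester computes the name of every positive sample. The first time it meets a name $a$, it stores the handle of that sample as $w_a$.

Fix a balanced binary tree of intervals, with root $[n]$ and the singletons as leaves. For $X\subseteq[n]$, let
$$P_a(X)=\{j\in X:\ f(w_a\setminus(X\cap I))=0\text{ for every interval $I$ of the tree that contains }j\}.$$
Membership in $P_a(X)$ can be decided with $O(\log n)$ queries.

To *list* $P_a(X)$ in increasing order, perform a depth-first search through the intervals on which the displayed value is $0$. If both children of such an interval give the value $1$, the search *fails* and the tester rejects. A leaf with value $0$ belongs to $X$, because $f(w_a)=1$. Hence listing up to $t$ elements costs $O((t+1)\log n)$ queries.

**Claim 3.2.** *If $f\in\mathcal{MRD}$, then each name $a$ is the largest index of a term $T_a$, and every point of $Y_a$ contains $T_a$. Moreover, $P_a(X)=T_a\cap X$ for every $X$, and no search fails.*

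*Proof.* Every term contained in a handle $y\cap[a]$ contains $a$. Since the terms are disjoint, there is exactly one such term. Therefore $f(w_a\setminus X)=0$ if and only if $X$ meets $T_a$, and the claim follows. □

Let $\kappa$ be the least power of two that is at least $\sqrt n$. The *head* $H_a$ consists of the first $\kappa$ elements of $P_a([n])$, or of all its elements if there are fewer. Put $k_a=|H_a|$. The name $a$ is *long* if $k_a=\kappa$ and *short* otherwise. If $k_a\ge1$, let $\hat k_a$ be the power of two in $[k_a,2k_a)$.

For a negative point $x$, its *representative index* for $a$ is $\rho(a,x)=\min P_a([n]\setminus x)$, provided this set is nonempty.

A *$k$-random set* contains each index independently with probability $1/(2k)$. For $j\in H_a$, the *head check* of $(a,j)$ draws a $\hat k_a$-random set $X$ conditioned on $X\cap H_a=\{j\}$, and verifies that $\min P_a(X)=j$.

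### 3.2 The tester

Set
$$\delta=\varepsilon/10,\qquad\lambda=1+\log\kappa,\qquad m=\lceil2\sqrt n/\delta\rceil,\qquad M=\lceil(16\lambda\kappa+m)/\delta\rceil.$$
The *scales* are the $\lambda$ numbers $1,2,4,\dots,\kappa$.

**Algorithm 1. Probe Set** (Input: a set $A$ of names)

Perform each of the following trials an independent $\mathrm{Poisson}(M)$ number of times. Output the set $R$ of indices produced, together with their tags. A trial whose result is undefined produces nothing.

1. Produce a uniformly random index in $[n]$.
2. Draw $a\in A$ uniformly and $x\sim D$. If $x$ is negative, produce $\rho(a,x)$.
3. Draw $y\sim D$, a uniformly random scale $k$, and a $k$-random set $X$. If $y$ is positive with name $a$, produce $\min P_a(X)$ and give it the *tag* $a$.

**Algorithm 2. One Round of the Test**

1. Draw $m$ points, and let $A$ be the set of names of the positive ones.
2. Generate $R$ by Algorithm 1.
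3. Draw $\lceil1/\delta\rceil$ points, and reject unless the following checks all succeed.
   - For each positive point, with name $a$, check that $H_a\neq\emptyset$. For each $j\in H_a$, run the head check and check that $j\in P_a(R\cup\{j\})$.
   - For each negative point $x$ and each $a\in A$, check that $j=\rho(a,x)$ is defined and that $j\in P_a(R\cup\{j\})$.
4. For each scale $k$, draw $\mathrm{Poisson}(M/k)$ points. For each name $a$ among them, list up to $k+1$ elements of $P_a([n])$, and *record* $a$ if there are at most $k$. Then draw $M$ new points. Reject if, for a recorded $a$, one of the new points is negative and contains $P_a([n])$, or lies in $Y_a$ and does not contain $P_a([n])$.
5. Draw $M$ new points. List $P_b(R)$ once for each name $b$ that occurs among them or in $A$. Reject as soon as one of the following happens.
   - An index appears in two lists.
   - An index in $P_b(R)$ has a tag other than $b$.
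   - A new point $y$ has a name $a\in A$ and $P_a(R)\not\subseteq y$.
6. Accept.

### 3.3 The analysis of the tester

We make two simplifications when bounding the rejection probability from below. First, we treat the sets $P_a(X)$ as being computed exactly, since a failed search only causes an earlier rejection.

Second, we treat all the handles $w_a$ as fixed in advance and independent of the samples. Indeed, the algorithm uses the first sample from $Y_a$ only to obtain $a$ and $w_a$. Its behavior therefore has the same distribution if $w_a$ is instead the handle of an independent point, drawn in advance from $D$ conditioned on $Y_a$. The analysis below holds for every outcome of these draws.

We need a birthday lemma in which a collision is noticed only with constant probability.

**Lemma 3.3.** *Let $E_i$ be independent events with probabilities $p_i>0$. Let $Z_i$ be sets of points, of which those with weight less than $1/M$ are pairwise disjoint. Let $\Gamma$ be a random set of points with $\Pr[y\in\Gamma\mid E_i]\ge1/4$ for all $i$ and $y\in Z_i$. If*
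$$\sum_ip_i\min(1,M\cdot D(Z_i))\ge1/2,$$
*then $M$ new samples include a point of $\Gamma$ with probability at least $c_1=(1-e^{-1/256})/768$.*

*Proof.* Let $z_i=\min(1,M\cdot D(Z_i))$ and $s=\sum_i p_iz_i$. Let $G_i$ be the event that $E_i$ holds and $D(\Gamma\cap Z_i)\ge D(Z_i)/8$. By averaging, $\Pr[G_i]\ge p_i/8$.

The variable $\xi=\sum_iz_i\mathbf 1_{G_i}$ has mean at least $s/8$. It is at most $\sum_iz_i\mathbf 1_{E_i}$, so $\mathbb E\xi^2\le s^2+s\le3s^2$. By the Paley–Zygmund inequality, $\xi\ge1/32$ with probability at least $1/768$.

In that event, either some $G_i$ with $D(Z_i)\ge1/M$ holds, or the sets $Z_i$ for which $G_i$ holds are disjoint. In both cases $D(\Gamma)\ge1/(256M)$, and the lemma follows. □

Let $\nu(j,a)$ be the probability that a trial of the third kind produces $j$ with tag $a$, and let $\nu(j)=\sum_a\nu(j,a)$. Call $a$ *regular* if $H_a\ne\emptyset$ and each $j\in H_a$ passes the head check with probability at least $1/2$. A $\hat k_a$-random set meets $H_a$ in exactly $\{j\}$ with probability at least $1/(4\hat k_a)$. Hence, for regular $a$ and $j\in H_a$,
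$$\nu(j,a)\ge d_a:=\frac{\mu_a}{16\lambda k_a}.\tag{3.1}$$

**Definition 3.4** (Losers, faint names and winners)**.** Let $\tau=\delta/(16\lambda n)$. A regular name $a$ *loses* $j\in H_a$ if $\nu(j)\ge\tau$ and $\nu(j,a)\le\nu(j)/2$. A regular name that loses no index is *faint* if $d_a<\tau$, and is a *winner* otherwise.

These notions do not depend on $A$.

**Claim 3.5.** *The heads of the winners are pairwise disjoint, and the faint names have total weight at most $\delta$.*

*Proof.* If two winners shared $j$, then $\nu(j)\ge\tau$ by (3.1), and each would account for more than half of $\nu(j)$. This is impossible.

For each $j$, the sum of $d_a$ over the faint names with $j\in H_a$ is at most $\tau$. If $\nu(j)<\tau$, this follows from (3.1). Otherwise there is at most one such name. Summing over $j$ shows that the faint names have weight at most $16\lambda n\tau=\delta$. □

**Lemma 3.6.** *If $\mathrm{dist}_D(f,\mathcal{MRD})>\varepsilon$, then Algorithm 2 rejects with probability at least $c_1/2$.*

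*Proof.* By Claim 3.5 there are at most $\sqrt n$ long winners. Since $\mu(1-\mu)^m\le1/m$, the expected weight of the long winners outside $A$ is at most $\delta/2$. With probability at least $1/2$ this weight is at most $\delta$. Fix such an $A$, and suppose that the conditional rejection probability is less than $c_1$. We construct $h\in\mathcal{MRD}$ within distance $10\delta$ of $f$.

Call $j$ *visible* for $a$ if $\Pr_R[j\in P_a(R\cup\{j\})]\ge3/4$. By Poisson splitting, the occurrences and tags of different indices in $R$ are independent. So if $j$ is visible for $a$, then $j\in P_a(R)$ with probability at least $3/4$, conditioned on $j\in R$ and on any outcome of the tags of $j$.

LOCAL CHECKS. We claim the following two bounds.

- **(a)** The names that are not regular, or whose head contains an index not visible for them, have weight at most $\delta$.
- **(b)** The negative points $x$ such that, for some $a\in A$, the index $\rho(a,x)$ is undefined or not visible for $a$, have weight at most $\delta$.

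If either bound failed, Step 3 would draw an offending point with probability at least $1-1/e$, independently of $R$. It would then reject with probability at least $1/4$.

LOSERS. Consider the names not counted in (a) that lose some index, and assign each of them to one index that it loses. Let $Z_j$ be the union of the sets $Y_b$ over the names $b$ assigned to $j$. The sets $Z_j$ are disjoint. For nonempty $Z_j$, (3.1) gives
$$\nu(j)\ge\max\{\tau,\ D(Z_j)/(16\lambda\kappa)\}.$$
By the choice of $M$, each of $M\cdot D(Z_j)$, $M\nu(j)$ and $M^2\nu(j)D(Z_j)$ is at least $D(Z_j)/\delta$. Let $E_j$ be the event that $j$ receives a tag. Then
$$\Pr[E_j]\cdot\min(1,M\cdot D(Z_j))\ge\tfrac12\min(1,D(Z_j)/\delta).$$

Suppose $b$ is assigned to $j$. Given $E_j$, with probability at least $\frac12\cdot\frac34$ the index $j$ has a tag other than $b$ and belongs to $P_b(R)$. In that case any point of $Y_b$ drawn in Step 5 causes rejection. We apply Lemma 3.3, with $\Gamma$ the set of points that would cause rejection in Step 5, and obtain:

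- **(c)** The names that lose an index and are not counted in (a) have weight at most $\delta$.

SHORT WINNERS. For a short winner $a$, let $N_a$ consist of the negative points containing $H_a$ and the points of $Y_a$ not containing $H_a$. Call $a$ *refuted* if $D(N_a)\ge1/M$.

- **(d)** The refuted names have weight at most $\delta$.
- **(e)** The union of the sets $N_a$ over the unrefuted short winners has weight at most $\delta$.

If (d) failed, Step 4 would record a refuted name at scale $\kappa$ with probability at least $1-e^{-M\delta/\kappa}\ge1-1/e$. It would then reject with probability at least $1-1/e$.

For (e), let $E_a$ be the event that $a$ is drawn at scale $\hat k_a$, in which case $a$ is recorded. These events are independent. A winner has $\mu_a/k_a\ge\delta/n$, so $\Pr[E_a]\ge\frac12\min(1,M\delta/(2n))$. Partition the union in (e) into disjoint sets $Z_a\subseteq N_a$. If (e) failed, the sum in Lemma 3.3 would be at least
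$$\tfrac12\min(1,M\delta/(2n))\cdot M\delta\ge\tfrac12,$$
and Step 4 would reject with probability at least $c_1$.

LONG WINNERS. Let $L$ be the set of long winners $a\in A$ with $\mu_a\ge1/M$. By the choice of $A$:

- **(f)** The long winners outside $L$ have weight at most $\delta+\sqrt n/M\le2\delta$.

For $a\in L$ and $j$ visible for $a$, define
$$N_{a,j}=\{y\in Y_a:j\notin y\}\ \cup\bigcup_{b\ne a:\ j\text{ visible for }b}Y_b.$$
Given $j\in R$, each fixed point of $N_{a,j}$ would cause rejection in Step 5 with probability at least $1/2$. This is because at most two events are required, namely $j\in P_a(R)$ and $j\in P_b(R)$, and each has probability at least $3/4$.

Let $U_a$ be the set of indices $j$ that are visible for $a$ and satisfy $D(N_{a,j})<1/M$. The sets $U_a$, for $a\in L$, are disjoint, since every name in $L$ has weight at least $1/M$.

- **(g)** The negative points $x$ such that, for some $a\in L$, the index $\rho(a,x)$ is visible for $a$ but lies outside $U_a$, have weight at most $\delta$.
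- **(h)** The union of the sets $N_{a,j}$ over $a\in L$ and $j\in U_a$ has weight at most $\delta$.

For both bounds we apply Lemma 3.3 with $E_j=\{j\in R\}$.

Let $J$ be the set of indices that are visible for some $a\in L$ and lie outside $U_a$. For $j\in J$, choose such an $a$ and put $Z_j=N_{a,j}$, so that $D(Z_j)\ge1/M$. If (g) failed, a trial of the second kind would produce an index of $J$ with probability at least $\delta/m$. Then $\sum_{j\in J}\Pr[E_j]\ge1-e^{-M\delta/m}\ge1/2$, and the lemma would give a contradiction.

For (h), partition the union into disjoint sets $Z_j\subseteq N_{a,j}$. The trials of the first kind give $\Pr[E_j]\ge\frac12\min(1,M/n)$. If (h) failed, the sum in the lemma would be at least $\frac12\min(1,M/n)\cdot M\delta\ge\frac12$, again a contradiction.

THE CONSTRUCTION OF $h$. The terms of $h$ are the sets $U_a$ for $a\in L$, together with those heads of unrefuted short winners that meet no $U_a$. These sets are pairwise disjoint, so $h\in\mathcal{MRD}$. (An empty term makes $h$ the constant $1$.)

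Discard the points with faint names and the points counted in (a)–(h). Their total weight is at most $10\delta$. We show that $h=f$ on all remaining points.

A remaining positive point $y$ has a winning name $b$. If $b$ is long, then $b\in L$, and $U_b\subseteq y$ because $y$ is not counted in (h). If $b$ is short, then it is unrefuted and all of $H_b$ is visible for $b$. An index $j\in H_b\cap U_a$ would put $y$ in $N_{a,j}$, so $H_b$ is a term of $h$. Also $H_b\subseteq y$, because $y\notin N_b$. In both cases $h(y)=1$.

A remaining negative point $x$ contains no term $H_b$, because $x\notin N_b$. For each $a\in L$, it is not counted in (b) or (g), so $\rho(a,x)\in U_a\setminus x$. Hence $h(x)=0$. □

*Proof of the upper bound in Theorem 1.3.* By Claim 3.2, Algorithm 2 never rejects a member of $\mathcal{MRD}$.

Steps 1–3 cost $O(M\log n)$ queries in expectation, and Step 4 costs $O(M\log n)$ per scale. Step 5 stops at the first repeated index, so it lists at most $|R|+1$ elements and costs $O((m+M+|R|)\log n)$. The expected cost of a round is therefore $O(M\log^2n)=O(\sqrt n\log^3n/\varepsilon^2)$.

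Stop a round and accept if it exceeds a large constant multiple of this bound. By Markov's inequality and Lemma 3.6, a far function is still rejected with probability at least $c_1/4$. A constant number of independent rounds gives the tester. □

### 3.4 A matching lower bound

*Proof of the lower bound in Theorem 1.3.* By adding irrelevant variables, we may assume that $6$ divides $n$. Randomly partition the variables into $n/2$ *decoys* and $n/6$ triples. In both instances, each decoy is a term by itself. In the yes-instance, each triple contributes one random pair as a term. In the no-instance, it contributes all three pairs.

To sample from $D$, choose a random triple. With probability $1/2$ output a random singleton from it, and otherwise output a random one of its terms.

A monotone DNF that rejects the three singletons of a triple and accepts its three pairs has overlapping terms. So the no-instance has distance at least $1/6$ from $\mathcal{MRD}$.

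Except with probability $O(q^2/n)$, the $q$ samples come from different triples. We can then couple the two instances to have the same partition and the same samples. Call the sampled variables *exposed*. For each query, expose its unexposed elements one at a time, stopping at the first decoy. The two instances give the same answers unless a variable exposed in this way lies in the triple of a previously exposed variable.

Let $q\le c\sqrt n$ for a small constant $c$. Each of the first $30q$ exposures reveals a uniformly random unused position of the partition. This is a decoy with probability at least $1/3$, and it lies in an already exposed triple with probability $O(q/n)$. Each query exposes at most one decoy, so by Markov's inequality the process reaches $30q$ exposures with probability at most $1/10$. The acceptance probabilities thus differ by at most $1/10+O(c^2)<1/3$. □

## 4 Distribution-free testing of read-once DNF and of depth three

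### 4.1 The guarded encoding

We transform a function $F(z,u)$, where $z\in\{0,1\}^\ell$ and $u\in\{0,1\}^p$, into a function $F^K(x,u)$. The variables $u$ are needed only in Section 5.

The variables $x$ are divided into $2\ell$ *sides* $X_1^+,X_1^-,\dots,X_\ell^+,X_\ell^-$, each of size $N$. The *codeword* $\mathrm{Enc}(z)$ equals $z_i$ on $X_i^+$ and $1-z_i$ on $X_i^-$. Let $\mathrm{Dec}(x)$ be a $z$ whose codeword is nearest to $x$, with ties broken in a fixed way. Let $\Delta(x)$ be the set of coordinates on which $x$ differs from that codeword. For a distribution $D$ on pairs $(z,u)$, let $D^*$ be the distribution of $(\mathrm{Enc}(z),u)$.

If $n>2\ell N+p$, we add irrelevant variables, which equal $0$ in all codewords.

**Definition 4.1** (Keys and guards)**.** A random *key* $K$ has, for each $i$, an independent uniformly random perfect matching between $X_i^+$ and $X_i^-$. Each matched pair is independently and uniformly declared a *0-guard*, a *1-guard*, or *free*. A $b$-guard is *triggered* if both its variables equal $b$, and $x$ *passes* if it triggers no guard. For a fixed bit $c$, called the *mode*, define
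$$F^K(x,u)=\begin{cases}c&\text{if a 0-guard is triggered,}\\1&\text{if a 1-guard but no 0-guard is triggered,}\\F(\mathrm{Dec}(x),u)&\text{if $x$ passes.}\end{cases}$$

Every codeword passes, and $D^*$ does not depend on the key.

**Claim 4.2.** *A fixed string $x$ passes with probability at most $e^{-|\Delta(x)|/48}$.*

*Proof.* Fix $i$, and let $d\le N$ be the number of coordinates of $\Delta(x)$ in $X_i^+\cup X_i^-$. By symmetry, assume that at least half of them lie in $X_i^+$. Then at least $N/2$ coordinates of $X_i^-$ lie outside $\Delta(x)$.

Reveal, one at a time, the partners and pair types of $\lceil d/4\rceil$ elements of $\Delta(x)\cap X_i^+$. At each step fewer than $N/4$ partners have been used, so the new partner lies outside $\Delta(x)$ with probability at least $1/4$. The two bits are then equal, and the pair is a triggered guard with probability $1/3$. So no guard is triggered with probability at most $(11/12)^{d/4}\le e^{-d/48}$. Multiplying over $i$ proves the claim. □

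An *$S$-formula* for $F$ is a formula whose leaves are constants, variables $u_j$, and monomials in $z$. Each $u_j$ appears at most once, and there are at most $S$ monomial leaves. The monomials may contain negated variables and may overlap.

**Lemma 4.3.** *There is an absolute constant $C$ for which the following holds. Let $S,q\ge1$ and $N\ge C(S+q)\log^2(S+q+\ell)$, and let $\Phi$ be an $S$-formula for $F$. There is a random function $f$ with the following two properties.*

1. *For every $D$ and every $q$-query algorithm, the acceptance probabilities on $(f,D^*)$ and on $(F^K,D^*)$, averaged over $f$ and $K$, differ by at most $0.03$.*
2. *The function $f$ is constant, or is computed by a read-once formula of the form*
$$\bigwedge_{\text{0-guards }ab}(x_a\vee x_b)\ \wedge\ \Big(\widetilde\Phi\vee\bigvee_{\text{1-guards }ab}(x_a\wedge x_b)\Big)\qquad\text{in mode }0,$$
$$\bigvee_{\text{0-guards }ab}(\bar x_a\wedge\bar x_b)\ \vee\ \widetilde\Phi\vee\bigvee_{\text{1-guards }ab}(x_a\wedge x_b)\qquad\text{in mode }1.$$
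*Here $\widetilde\Phi$ is obtained from $\Phi$ by replacing each monomial leaf with a monotone DNF.*

*Proof.* Let $r=\lceil\log(100qS)\rceil$ and $d=300q$. For large $C$ we have $N\ge4Sr^2$ and $N\ge8rd$. By Hoeffding's inequality, with probability at least $0.99$ every matching has at least $N/4$ free pairs. If this fails, let $f=0$.

Otherwise, call the free variables of $X_i^+$ *copies* of $z_i$, and those of $X_i^-$ copies of $\bar z_i$. Replace each monomial leaf by an OR of $r$ conjunctions, each containing $r$ copies of every literal of the monomial. This creates at most $Sr^2\le N/4$ slots per side. Fill them with distinct free variables, uniformly at random. This defines $\widetilde\Phi$ and $f$, and proves the second property.

For the first property, fix the coins and samples of the algorithm. Its decision tree is then independent of $K$. By Claim 4.2, the probability that some query in the tree passes and has $|\Delta(x)|>d$ is at most $2^qe^{-d/48}<0.01$. Fix a key with enough free pairs for which this does not happen. The run on $F^K$ is now determined, while the filling of the slots is still random.

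On a query that does not pass, $f$ and $F^K$ agree. Consider a passing query of this run, and a monomial leaf.

If the monomial is true at $\mathrm{Dec}(x)$, its replacement errs only if each of the $r$ conjunctions contains a coordinate of $\Delta(x)$. Any $r$ distinct slots, lying in sides $\Sigma_1,\dots,\Sigma_r$, all fall in $\Delta(x)$ with probability at most $\prod_t4|\Delta(x)\cap\Sigma_t|/N$. Summing over the choice of one slot per conjunction bounds the error probability by $(4rd/N)^r$.

If the monomial is false, fix a false literal in it. The replacement errs only if, in some conjunction, all $r$ copies of this literal lie in $\Delta(x)$. This has probability at most $r(4d/N)^r$.

Both bounds are at most $2^{-r}$. By a union bound over queries and leaves, the two runs differ with probability at most $qS2^{-r}\le0.01$. □

**Corollary 4.4.** *Let $N$ be as in Lemma 4.3, and let $2\ell N+p\le n$. Suppose that two distributions YES and NO over pairs $(F,D)$ satisfy the following as $n\to\infty$.*

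1. *With probability $1-o(1)$ under YES, $F$ has an $S$-formula for which all the functions $f$ of Lemma 4.3 belong to $\mathcal F_n$.*
2. *With probability $1-o(1)$ under NO, every $g\in\mathcal F_n$ has $\Pr_{(z,u)\sim D}[g(\mathrm{Enc}(z),u)\ne F(z,u)]>\varepsilon$.*
3. *Every $q$-query algorithm distinguishes YES from NO with advantage $o(1)$.*

*Then $Q_\varepsilon(\mathcal F,n)>q$ for large $n$.*

*Proof.* Given a $q$-query tester and access to $(F,D)$, draw $K$ and simulate the tester on $(F^K,D^*)$. This is a $q$-query algorithm. It accepts with probability at least $2/3-0.03-o(1)$ under YES, and at most $1/3+o(1)$ under NO. This contradicts the third condition. □

### 4.2 The hard instances

We now build small DNF formulas that cannot be distinguished from random labelings of much larger sets. The method is the moment matching of [18, 22, 24]. We give the details because we need an arbitrary polynomial gap between the two support sizes.

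**Claim 4.5.** *For every integer $L\ge1$ and every $0<\eta<1$, there are finitely supported random variables $U\in[1,L^2+1]$ and $V\in\{\eta\}\cup[1,L^2+1]$ that have the same first $L$ moments and satisfy $\Pr[V=\eta]\ge2/5$.*

*Proof.* Let $t_i=1+\frac{L^2}2(1-\cos(i\pi/L))$ for $0\le i\le L$. Lagrange interpolation gives coefficients $\theta_i$, of sign $(-1)^i$, such that $P(\eta)=\sum_i\theta_iP(t_i)$ for all polynomials $P$ of degree at most $L$. In particular, $\sum_i\theta_i=1$.

Take $P(t)=T_L(1-2(t-1)/L^2)$, where $T_L$ is the Chebyshev polynomial. Then $P(t_i)=(-1)^i$, so
$$\sum_i|\theta_i|=P(\eta)\le T_L(\cosh(2/L))=\cosh2<4.$$
Hence $\Theta=\sum_{i\text{ even}}\theta_i=1+\sum_{i\text{ odd}}|\theta_i|$ is at most $5/2$. Let $U=t_i$ with probability $\theta_i/\Theta$ for even $i$. Let $V=t_i$ with probability $|\theta_i|/\Theta$ for odd $i$, and $V=\eta$ with probability $1/\Theta$. □

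*Proof of Theorem 1.2.* Suppose $\log|\mathcal F_n|\le n^\beta$ for large $n$. For a small constant $c_2>0$ depending on $\beta$, set
$$q=\lfloor c_2n/\log^4n\rfloor,\quad L=\lceil2\log n\rceil,\quad s=50qL,\quad\eta=n^{-\beta-1},\quad\ell=\lceil(2\beta+7)\log n\rceil.$$
Take $p=0$ and $S=2s$. With the least $N$ allowed by Lemma 4.3, we have $2\ell N=O(q\log^4n)\le n$. Use mode $1$ if $\mathcal F$ contains all read-once DNF formulas, and mode $0$ otherwise.

THE TWO DISTRIBUTIONS. Let $W=U$ under YES and $W=V$ under NO. For each value $t$ of $W$, independently create $\mathrm{Poisson}(s\Pr[W=t]/t)$ *atoms* of weight $t/s$. Give every atom an independent uniform location in $\{0,1\}^\ell$ and an independent uniform label in $\{0,1\}$. Let $F$ equal $1$ exactly at the locations of the atoms labeled $1$. Let $D$ choose an atom with probability proportional to its weight and output its location.

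The total weight has mean $1$ and variance at most $(L^2+1)/s=o(1)$. The expected number of atoms is at most $s/\eta\le n^{\beta+2}$. So with probability $1-o(1)$, the total weight is $1\pm o(1)$, there are at most $n^{\beta+3}$ atoms, and their locations are distinct.

MEMBERSHIP. Under YES, the number of atoms is Poisson with mean at most $s$. With probability $1-o(1)$, $F$ is therefore a DNF with at most $2s$ terms. Then $\widetilde\Phi$ is a monotone DNF. So $f$ is a read-once DNF in mode $1$, and a monotone read-once AND–OR–AND formula in mode $0$.

DISTANCE. Under NO, with probability $1-o(1)$ there are at least $n^{\beta+1}$ atoms of weight $\eta/s$, and together they have $D$-weight at least $0.39$. Fix the locations. By Hoeffding's inequality, a given $g\in\mathcal F_n$ mislabels less than a $0.4$ fraction of these atoms with probability at most $\exp(-n^{\beta+1}/50)$. By a union bound, with probability $1-o(1)$ every $g$ has error more than $1/8$.

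INDISTINGUISHABILITY. Draw each atom of weight $t/s$ an independent $\mathrm{Poisson}(2qt/s)$ number of times, and order the draws randomly. Given the atoms and the number of draws, these are independent samples from $D$. There are at least $q$ draws with probability $1-o(1)$, and the algorithm receives the first $q$.

For $k\ge0$, the numbers of atoms drawn exactly $k+1$ times are independent Poisson variables, with means
$$\frac{2q}{k+1}\,\mathbb E\left[e^{-Y}\frac{Y^k}{k!}\right],\qquad\text{where }Y=\frac{2qW}s\le\frac{2L}{25}.$$
The total variation distance between two such sequences is at most the sum of the absolute differences of their means. Expand $e^{-Y}$ as a power series. All terms of degree at most $L$ cancel, by Claim 4.5. The distance is therefore at most
$$2q\sum_{d>L}\frac{(4L/25)^d}{d!}\le2q\sum_{d>L}\Big(\frac{4e}{25}\Big)^d\le2q\,2^{-L}=o(1).$$

Given these numbers, the sequence of drawn locations and labels has the same distribution under YES and NO. Now answer all queries as though the undrawn atoms did not exist. Their locations are independent of the resulting run, so this changes an answer with probability at most $qn^{\beta+2}2^{-\ell}=o(1)$.

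All three conditions of Corollary 4.4 hold, and the theorem follows. □

## 5 Distribution-free testing over an arbitrary basis

Throughout this section $\mathcal F=\mathrm{RO}(B)$. If $\mathcal F$ contains $\wedge$ and $\vee$, then Lemma 4.3 in mode $0$ turns every $S$-formula with gates from $\mathcal F$ into members of $\mathcal F$. We always use this mode.

### 5.1 A fast tester forces short formulas

We start with a variant of hashing by sums of random tables [20].

**Claim 5.1.** *For all $\ell\ge1$ and $q\ge2$ there is a random $\{\wedge,\vee\}$-formula, with $O(q\ell^2\log^3q)$ leaves labeled by literals of $z\in\{0,1\}^\ell$ or constants, that no algorithm making $q$ queries distinguishes from a uniformly random function with advantage more than $0.01$.*

*Proof.* Let $b=\lceil\log(2q)\rceil$ and $r=\lceil\log(100q)\rceil$. Choose independent uniform linear maps $H_t:\mathbb F_2^\ell\to\mathbb F_2^b$ and tables $A_t:\mathbb F_2^b\to\mathbb F_2$. Let $G(z)=\bigoplus_{t=1}^rA_t(H_tz)$.

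A parity of $k$ bits has a De Morgan formula with $O(k^2)$ leaves, and each table has a DNF with at most $b2^b$ leaves. Pushing negations to the leaves gives the size bound.

Fix at most $q$ distinct points. Each collides with another under $H_t$ with probability at most $1/2$. So with probability at least $0.99$, each point is free of collisions under some $H_t$, and then the values of $G$ on these points are independent and uniform. Hence every path of a depth-$q$ decision tree is followed with at least $0.99$ times its probability under a uniformly random function. This proves the claim. □

**Lemma 5.2.** *Suppose that $\mathcal F$ contains $\wedge$ and $\vee$, and that $Q_{1/50}(\mathcal F,n)=O(n^{1-\gamma})$ for some $0<\gamma<1$. Then every function on $\{0,1\}^\ell$ has a formula with gates from $\mathcal F$ and $\mathrm{poly}(\ell)$ leaves, each a literal or a constant.*

*Proof.* Let $\ell$ be large and $n=\ell^{\lceil4/\gamma\rceil}$. Take a tester with error probability $0.01$ and $q=O(n^{1-\gamma})$ queries. The formulas of Claim 5.1 satisfy the requirements of Lemma 4.3 with $2\ell N=O(q\ell^3\log^5n)\le n$.

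Let $D$ be uniform on $\{0,1\}^\ell$. The tester accepts the resulting members of $\mathcal F_n$ with probability at least $0.99$. By Lemma 4.3 and Claim 5.1, it therefore accepts $(G^K,D^*)$ with probability at least $0.95$ when $G$ is *uniformly random*. By soundness, for at least a $0.94$ fraction of the functions $G$ there is a $g\in\mathcal F_n$ such that $g(\mathrm{Enc}(z))=G(z)$ for at least a $0.98$ fraction of the points $z$.

For such $G$, let $\Psi_G$ be the formula $g\circ\mathrm{Enc}$, which has one gate and $n$ leaves. For other $G$, let $\Psi_G=0$. For uniform $G$ and $z$, we have $\Pr[\Psi_G(z)\ne G(z)]\le0.08$.

To obtain this bound at every fixed $z$, choose a uniform shift $a$ and put $G_a(y)=G(y\oplus a)$. The formula $\Psi_{G_a}(z\oplus a)$ still has literals or constants at its leaves. The pair $(G_a,z\oplus a)$ is uniform, so this formula differs from $G(z)$ with probability at most $0.08$.

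Now let $F$ be any function of $z$, and let $G'=F\oplus G$. Then
$$F=(G\wedge\overline{G'})\vee(\overline G\wedge G'),$$
and each of the four functions on the right is uniformly distributed. Substituting their formulas gives a random formula, with at most $4n$ leaves, that errs at each fixed point with probability at most $0.32$.

Finally, we amplify as in [23]. The majority of three independent copies reduces an error probability $\alpha$ to at most $3\alpha^2$. Written with $\wedge$ and $\vee$, it multiplies the number of leaves by at most six. After $\log\ell+O(1)$ levels, the error at each point is below $2^{-\ell}$. Some outcome therefore computes $F$ exactly, and it has $\mathrm{poly}(\ell)$ leaves. □

### 5.2 Short formulas rule out a fast tester

A function is *unate* if it is nondecreasing or nonincreasing in each variable. When all of $\mathcal F$ is unate, we need a function that is far from unate and is insensitive to small changes of a sample.

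**Claim 5.3.** *There is an integer $c_3$ for which the following holds. Let $t\ge1$ and $k=c_3t^2$. Let $h(y)$ be the parity of the integer nearest to $|y|/t$, where $|y|$ is the Hamming weight of $y\in\{0,1\}^k$ and ties are rounded down. Let $\pi$ be uniform on the strings whose weight is divisible by $t$. Then every unate function differs from $h$ with probability at least $1/4$ under $\pi$.*

*Proof.* Let $g$ be unate. It is monotone in a common direction on some set of $k'\ge k/2$ coordinates. Condition on the other coordinates. The weight on this set ranges over a progression $w_1<w_2<\cdots$ with difference $t$, with probabilities $\pi_i$ proportional to $\binom{k'}{w_i}$.

The binomial distribution is unimodal, and its largest probability is $O(1/\sqrt k)$. So each residue class modulo $t$ has binomial probability $1/t\pm O(1/\sqrt k)$. For large $c_3$, it follows that $\max_i\pi_i=O(1/\sqrt{c_3})$. By unimodality, the partial sums of $(-1)^i\pi_i$ are also $O(1/\sqrt{c_3})$ in absolute value.

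The average $g_i$ of $(-1)^g$ on level $w_i$ is monotone in $i$ and lies in $[-1,1]$. The correlation of $g$ with $h$ is $\pm\sum_i(-1)^i\pi_ig_i$. By summation by parts, this is $O(1/\sqrt{c_3})$, which is at most $1/2$ for large $c_3$. □

**Lemma 5.4.** *Suppose that $\mathcal F$ contains $\wedge$ and $\vee$ but not all functions. There is an $\varepsilon>0$ such that $Q_\varepsilon(\mathcal F,n)$ is not $O(n^{1-\gamma})$ for any $\gamma>0$.*

*Proof.* Let $p$ be large, $\ell=\lceil3\log p\rceil$ and $q=\lfloor p/\log^3p\rfloor$. We choose $\varepsilon$, a function $h$ on $\{0,1\}^k$ and a distribution $\pi$ according to two cases.

- *Case 1: some member of $\mathcal F$ is not unate.* Fix any $k$ and any $h\notin\mathcal F_k$. Let $\pi$ be uniform, and let $\varepsilon=\min(1/50,2^{-k-1})$.
- *Case 2: all members of $\mathcal F$ are unate.* Take $k$, $h$ and $\pi$ from Claim 5.3 with $t=2\lceil2\log p\rceil$. Let $\varepsilon=1/50$.

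In both cases $qk/p=o(1)$. Assume that $Q_\varepsilon(\mathcal F,n)=O(n^{1-\gamma})$ for some $0<\gamma<1$, so that Lemma 5.2 applies. We verify the conditions of Corollary 4.4 with $S=p\cdot\mathrm{polylog}(p)$, and hence with $n=p\cdot\mathrm{polylog}(p)$. The resulting bound $Q_\varepsilon(\mathcal F,n)>q$ contradicts the assumption.

THE TWO DISTRIBUTIONS. Independently for each $z\in\{0,1\}^\ell$, choose a uniform $w(z)\in\{0,1\}^p$, a uniform ordered $k$-tuple $J(z)$ of distinct indices, and $y(z)\sim\pi$. Let $v(z)$ be obtained from $w(z)$ by adding $y(z)$ modulo two on the coordinates $J(z)$. Let $G(z)=h(y(z))$. Since $w(z)$ is uniform, $v(z)$, $G(z)$ and $J(z)$ are independent.

In both instances, a sample has a uniform $z$. Under YES, its second component is $v(z)$. Under NO, its second component is $w(z)$ with a fresh draw from $\pi$ added on $J(z)$. Write
$$h_z(u)=h\big((u\oplus w(z))_{J(z)}\big).$$

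In Case 1, the two functions are
$$F_{\rm yes}(z,u)=G(z)\wedge[u=v(z)],\qquad F_{\rm no}(z,u)=h_z(u)\wedge[u=w(z)\text{ outside }J(z)].$$

In Case 2, also choose a uniform $\sigma\in\{0,1\}^p$, common to all $z$. Let
$$F_{\rm yes}(z,u)=\bigwedge_{j:\sigma_j=1}\big(u_j\vee\overline{v_j(z)}\big)\wedge\Big(G(z)\vee\bigvee_{j:\sigma_j=0}\big(u_j\wedge\overline{v_j(z)}\big)\Big).$$
Define $F_{\rm no}$ by the same expression, with the indices $j\in J(z)$ omitted and with $h_z(u)$ in place of $G(z)$. Since $v(z)=w(z)$ outside $J(z)$, the no-instance does not depend on the strings $y(z)$ in either case.

MEMBERSHIP. By Lemma 5.2, every function of $z$ has a formula over $\mathcal F$ with $\mathrm{polylog}(p)$ leaves. In Case 2, the displayed expression reads each $u_j$ once, so it gives the required $S$-formula.

In Case 1, a non-unate $g\in\mathcal F$ has a variable $\xi$, and settings $\alpha^0,\alpha^1$ of its other variables, with $g(\xi,\alpha^1)=\xi$ and $g(\xi,\alpha^0)=\bar\xi$. Then $[u_j=v_j(z)]=g(u_j,\alpha^{v_j(z)})$. This expression reads $u_j$ once, and its other arguments are functions of $z$. We again obtain an $S$-formula.

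DISTANCE. Fix $z$. Restrict a member of $\mathcal F_n$ by setting $x=\mathrm{Enc}(z)$, and $u=w(z)$ outside $J(z)$. Then shift the remaining variables by $w(z)$.

In Case 1, $\mathcal F$ contains negation, so the resulting function belongs to $\mathcal F_k$. It differs from $h$ with probability at least $2^{-k}$. In Case 2 the resulting function is unate, and Claim 5.3 applies. Averaging over $z$ gives error more than $\varepsilon$ on every no-instance.

INDISTINGUISHABILITY. Except with probability $q^22^{-\ell}=o(1)$, the samples have distinct components $z$. We may then take each sample to be $(z,v(z))$ in both instances. Follow the run of the algorithm on $F_{\rm yes}$. This run is independent of all the tuples $J(z)$.

In Case 1, the two functions differ at $(z,u)$ only if $u\ne v(z)$ and the first coordinate on which $u$ and $v(z)$ differ lies in $J(z)$. This has probability at most $k/p$ per query.

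In Case 2, say that $j$ is *triggered* by $(z,u)$ if $v_j(z)=\sigma_j\ne u_j$. Suppose that a query triggers some index. Select the first triggered index with $\sigma_j=1$ if there is one, and the first triggered index otherwise. The two functions agree unless the selected index lies in $J(z)$, which has probability $k/p$.

It remains to treat the queries that trigger no index. Fix the coins, $v$ and the samples, so that the decision tree is fixed and independent of $\sigma$. A query with $|u\oplus v(z)|=d$ triggers no index with probability $2^{-d}$. So except with probability $2^{-q}$, every such query in the tree has $d\le2q$.

For such a query, the two functions differ only if $h_z(u)\ne h_z(v(z))$. This requires $u$ and $v(z)$ to differ on at least $t/2$ coordinates of $J(z)$. Over the choice of $J(z)$, that has probability at most $(2qk/p)^{t/2}\le p^{-2}$.

In both cases, a union bound over the $q$ queries shows that the two runs coincide with probability $1-o(1)$. □

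### 5.3 The classification

The next claim is the read-once version of a familiar part of Post's classification [17].

**Claim 5.5.** *If $\mathcal F$ does not contain both $\wedge$ and $\vee$, then it contains only affine functions, or it equals $\mathrm{RO}(\wedge)$ or $\mathrm{RO}(\vee)$.*

*Proof.* Suppose that $\mathcal F$ contains a non-affine function. Some second derivative of this function over $\mathbb F_2$ is nonzero at some point. So it has a two-variable restriction that equals $\wedge$ up to negating inputs and output. If $\mathcal F$ contained a non-monotone function, it would contain negation as a restriction, and hence both $\wedge$ and $\vee$. Thus $\mathcal F$ is monotone and contains exactly one of the two, say $\wedge$.

Suppose that $g\in\mathcal F\setminus\mathrm{RO}(\wedge)$. Viewing points as sets, there are $a,b$ with $g(a)=g(b)=1$ and $g(a\cap b)=0$. Choose such a pair at minimum Hamming distance. If $a\setminus b$ has at least two elements, take $i\in a\setminus b$. Depending on the value of $g((a\cap b)\cup\{i\})$, one of the pairs $(a,b\cup\{i\})$ and $((a\cap b)\cup\{i\},b)$ is a closer example.

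Hence $|a\setminus b|=1$, and likewise $|b\setminus a|=1$. But then $\vee$ is a restriction of $g$, a contradiction. □

*Proof of Theorem 1.1.* By Claim 5.5 the three cases are exhaustive, and they are clearly disjoint.

*Item 1.* The class of all functions needs no queries. An affine class $\mathrm{RO}(B)$ consists of the constants and variables, of the constants and literals, or of all affine functions. Each of these has a constant-query tester for distance $1/10$ under the uniform distribution [4, 16].

Following [14], run this tester. Then, for $O(1/\varepsilon)$ points $x\sim D$ with fresh uniform $y,y'$, check that $f(x)=f(y)\oplus f(y')\oplus f(x\oplus y\oplus y')$. If $f$ is within uniform distance $1/10$ of $g\in\mathcal F_n$, the right side equals $g(x)$ with probability at least $0.7$. So these checks detect a disagreement between $f$ and $g$ of $D$-weight more than $\varepsilon$.

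*Item 2.* Chen and Xie [9, Theorems 1.1 and 1.2] test monotone monomials with $O(n^{1/3}\varepsilon^{-5}\log^7(n/\varepsilon))$ queries. They also prove a lower bound of $\Omega(n^{1/3}/\log^3n)$ for a constant $\varepsilon_0>0$.

The class $\mathrm{RO}(\wedge)$ adds only the constant $0$, which does not affect these bounds. If $f(1^n)=1$, then the conjunction of all variables is at least as close to $f$ as $0$ is, so the two testing problems coincide. If $f(1^n)=0$, then $f$ is not a monotone monomial, and $O(1/\varepsilon)$ samples test whether it is $0$. The class $\mathrm{RO}(\vee)$ is dual.

*Item 3.* The first assertion is Lemma 5.4. If $B$ is finite, absorb constants and unary gates into neighboring gates. This leaves at most $n$ gates, taken from a finite set, so $\log|\mathcal F_n|=O(n\log n)$. The lower bound then follows from Theorem 1.2. For the upper bound, draw and query $O(n\log n/\varepsilon)$ points, and accept exactly when some member of $\mathcal F_n$ agrees with $f$ on all of them. A union bound over $\mathcal F_n$ proves soundness. □
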